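\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfD}{\boldsymbol{\Delta}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
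\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A Short Proof for Entropy and Complexity]
{A Short Proof of the Joint Limit Theorem for Entropy and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Silbernagel and Wei\ss{} found the joint limit law of permutation entropy and
statistical complexity under either of two dependence conditions, one on the
observed time series and one on its ordinal patterns. Each condition is handled
there by a different central limit theorem from the literature. We show by a
union bound that the first condition implies the second. A recursion for
characteristic functions then gives the asymptotic normality of the pattern
frequencies, and one Taylor expansion gives the limit laws for both uniform and
non-uniform pattern distributions. The proof uses no limit theorem for dependent
variables, and it needs less summability than originally assumed. We also
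clarify how the continuity modulus in the first condition has to be understood.
\end{abstract}

\maketitle

\section{Introduction}

\citet{bandt02} proposed to describe a time series by the relative frequencies
of its ordinal patterns (OPs), that is, of the rankings seen in short windows of
consecutive observations. The Shannon entropy of these frequencies is known as
the permutation entropy. It is commonly reported together with the statistical
complexity of \citet{lamberti04} and \citet{rosso07}, so inference requires the
joint distribution of the two statistics. Limit laws for the entropy alone were
studied by \citet{weiss22} and \citet{rey23}, among others. The joint law is the
main result of \citet{sw25}, abbreviated as SW below and always quoted from the
arXiv version of July 2025. It is normal at rate $\sqrt n$ if the OP distribution
is not uniform (SW, Theorem~4.5). If the OP distribution is uniform, the rate is
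$n$, and the limit is a fixed vector times a Gaussian quadratic form (SW,
Theorem~4.7).

\smallskip
Most of the work lies in the central limit theorem (CLT) for the OP frequencies,
which SW obtain twice. In their ``time-series perspective'', the increments of
the process are an approximating functional of an absolutely regular sequence.
Here they use the CLT of \citet[Theorem~4]{borovkova01}, as extended by
\citet{schnurr24}. In their ``OP-series perspective'', the OPs are strongly
mixing, and they quote \citet[Theorem~18.6.3]{ibragimov71}. The latter theorem
can also be applied to approximating functionals, as in \citet{schnurr17}, and
this is the shortest earlier route known to us. Its proof, however, consists of a
blocking argument for mixing sequences followed by an $L^2$-approximation of the
partial sums. The recent work of \citet{silbernagel26} on OPs likewise relies on
limit theory for functionals of mixing processes.

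\smallskip
We show that this theory can be dispensed with. Under the time-series conditions,
\emph{the OP series is itself strongly mixing with summable coefficients}. The
reason is that an OP takes finitely many values, so that a good approximation
coincides with it with high probability, and a union bound makes it coincide on a
whole half-line. Only one CLT remains, and we prove it directly, without blocks,
moment inequalities for partial sums, or martingales. Both devices have
precedents. The union bound is familiar for other discrete-valued processes, see
\citet{bowen75} in ergodic theory and, closest to our use,
\citet[inequality~(3)]{truquet21}. Our proof of the CLT specializes the
telescoping of covariances in the Lindeberg method of \citet{rio97} to
exponentials, where stationarity turns it into a scalar recursion. Our
contribution is the reduction of one perspective to the other, which we have not
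seen in the OP literature, and the resulting short proof of the whole theorem.
The only limit theorems it takes for granted are L\'evy's continuity theorem,
Slutsky's lemma and the continuous mapping theorem.

\smallskip
Section~\ref{sec:freq} treats the OP frequencies, Section~\ref{sec:HC} states the
limit laws for entropy and complexity, and Section~\ref{sec:concl} concludes. The
dependence notions are recalled in Appendix~\ref{app:mixing}, and
Appendix~\ref{app:proofs} contains the complete proof. One hypothesis of SW is
ambiguous as printed. We use it in the sense required by their proof
(Remark~\ref{rem:phi}), and Appendix~\ref{app:phi}, which is not part of our
proof, shows that their statement fails under the other natural reading.

\section{Asymptotic Normality of the OP Frequencies}
\label{sec:freq}

Throughout, $m\ge2$ is fixed, $d=m!$, and $\pi_1,\dots,\pi_d$ are the permutations
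of $1,\dots,m$ in lexicographic order.

\begin{definition}
The \emph{OP} of $(x_1,\dots,x_m)$ is its vector of ranks, where the earlier of two
equal entries receives the lower rank. The \emph{OP series} of a process
$(X_t)_{t\in\bbz}$ consists of the OPs $\Pi_t$ of $(X_t,\dots,X_{t+m-1})$.
\end{definition}

For a stationary OP series, put
\[
p_i=\bbp(\Pi_0=\pi_i),\qquad
p_{ij}(k)=\bbp(\Pi_0=\pi_i,\ \Pi_k=\pi_j),\qquad
\hat p_i=\frac1n\sum_{t=1}^n\ind{\Pi_t=\pi_i},
\]
and let $\bfp=(p_1,\dots,p_d)^\top$ and $\hat\bfp=(\hat p_1,\dots,\hat p_d)^\top$. The
long-run covariance matrix $\Sigma$ has the entries
\begin{equation}\label{eq:Sigma}
\sigma_{ij}=p_i\big(\ind{i=j}-p_j\big)
+\sum_{k=1}^\infty\big(p_{ij}(k)+p_{ji}(k)-2p_ip_j\big).
\end{equation}

\subsection{Time-Series Perspective}

Let $(X_t)$ be real-valued with stationary increments $\Delta_t=X_t-X_{t-1}$. Then
$\Pi_t=\Pi_\Delta(\bfD_t)$ for a Borel function $\Pi_\Delta$ of
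$\bfD_t=(\Delta_{t+1},\dots,\Delta_{t+m-1})^\top$. We call
$\phi:[0,\infty)\to[0,\infty)$ a \emph{modulus} if
\begin{equation}\label{eq:modulus}
\bbp\big(\Pi_\Delta(\bfY)\ne\Pi_\Delta(\bfY'),\ \|\bfY-\bfY'\|_1\le\varepsilon\big)
\le\phi(\varepsilon)
\end{equation}
for all $\varepsilon\ge0$ and all pairs of random vectors $\bfY,\bfY'$, each
distributed as $\bfD_0$. One may always take $\phi(0)=0$.

\begin{proposition}\label{prop:mixing}
Suppose that $(\Delta_t)$ is a $1$-approximating functional, with constants $a_k$,
of a stationary process with absolute regularity coefficients $\beta_k$. Put
$A_k=\sum_{i=0}^{m-1}a_{k-i}$, and assume that, for some modulus $\phi$,
\begin{equation}\label{eq:T}
\sum_{k\ge m-1}\Big(\beta_k+k\sqrt{a_k}+k\,\phi\big(2\sqrt{A_k}\big)\Big)<\infty.
\end{equation}
Then $(\Pi_t)$ is stationary, and its strong mixing coefficients $\alpha_k$ are
summable.
\end{proposition}

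See Appendix~\ref{proof:mixing} for the proof. Theorem~2.3 of SW assumes
\begin{equation}\label{eq:SW}
\sum_{k\ge m-1}k^2\Big(\beta_k+\sqrt{a_k}+\phi\big(2\sqrt{A_k}\big)\Big)<\infty,
\end{equation}
which is stronger than \eqref{eq:T}.

\begin{remark}\label{rem:phi}
(a) In SW, $\phi$ serves as the function in the definition of $p$-continuity (their
Definition~A.3) for the vector $h$ of the $d$ pattern indicators. That is, it has
to bound $\bbe\big(\|h(\bfY)-h(\bfY')\|_1^p\,\ind{\|\bfY-\bfY'\|_1\le\varepsilon}\big)$ for
all pairs as above. This expectation is $2^p$ times the left-hand side of
\eqref{eq:modulus}, so every such function is a modulus. Using another norm for
$\bfY-\bfY'$ would change only a constant in our proof.

(b) The explicit expression in SW, equation~(27), is
$m!\,\bbp(\|\bfY-\bfY'\|\le\varepsilon)$. It depends on the joint law of
$(\bfY,\bfY')$, which is left open. Its supremum over all joint laws is $m!$, for
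which \eqref{eq:SW} never holds. For independent $\bfY,\bfY'$ it need not be a
modulus, and \eqref{eq:SW} then does not even guarantee that $\Sigma$ exists, see
Appendix~\ref{app:phi}. We therefore understand $\phi$ as in~(a).

(c) One modulus is $\phi(\varepsilon)=\bbp(\min_{0\le i<j<m}|X_j-X_i|\le\varepsilon)$,
because each $X_j-X_i$ is a sum of components of $\bfD_0$. It tends to zero with
$\varepsilon$ if ties have probability zero. This bound through the ``minimal
spread'' is known, compare \citet[Lemma~4.4]{silbernagel26}.
\end{remark}

\subsection{OP-Series Perspective}

By Proposition~\ref{prop:mixing}, the following statement contains both CLTs of SW,
their Theorems~2.3 and~2.5.

\begin{theorem}\label{thm:clt}
If $(\Pi_t)$ is stationary and its strong mixing coefficients satisfy
$\sum_k\alpha_k<\infty$, then the series \eqref{eq:Sigma} converge absolutely and
$\sqrt n\,(\hat\bfp-\bfp)\xrightarrow{d}N(\mathbf 0,\Sigma)$.
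\end{theorem}

This is a case of the CLT of \citet{ibragimov62} for bounded sequences, see also
\citet[Theorem~18.5.4]{ibragimov71}. We prove it from first principles in
Appendix~\ref{proof:clt}. Normal distributions are allowed to be degenerate, here
and below.

\section{Joint Limit Laws for Entropy and Complexity}
\label{sec:HC}

Let $\bfu=(1/d,\dots,1/d)^\top$. The entropy, disequilibrium and complexity of a
probability vector $\bfq$ are
\begin{gather*}
H(\bfq)=-\sum_{i:\,q_i>0}q_i\log q_i,\qquad
D(\bfq)=H\Big(\frac{\bfq+\bfu}2\Big)-\frac{H(\bfq)}2-\frac{\log d}2,\\
C(\bfq)=H_0H(\bfq)\cdot D_0D(\bfq),
\end{gather*}
with the normalizing constants $H_0=1/\log d$ and $D_0=1/D\big((1,0,\dots,0)^\top\big)$.

\subsection{Non-Uniform OP Distribution}

Define $\bfg,\bfw\in\bbr^d$ by
\[
g_i=-\log p_i,\qquad w_i=-\frac12\log\frac{p_i+1/d}{2p_i}\qquad\text{if }p_i>0.
\]
If $p_i=0$, we put $g_i=w_i=0$. These values are immaterial, as the $i$th row and
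column of $\Sigma$ then vanish. The names of the matrices below are those of SW.

\begin{theorem}[SW, Theorems 4.4 and 4.5]\label{thm:nonuniform}
Under the assumptions of Proposition~\ref{prop:mixing} or of
Theorem~\ref{thm:clt}, if $\bfp\ne\bfu$, then
\begin{gather*}
\sqrt n\begin{pmatrix}H(\hat\bfp)-H(\bfp)\\ D(\hat\bfp)-D(\bfp)\end{pmatrix}
\xrightarrow{d}N\big(\mathbf 0,\Sigma^{(2)}\big),\\
\sqrt n\begin{pmatrix}H_0H(\hat\bfp)-H_0H(\bfp)\\ C(\hat\bfp)-C(\bfp)\end{pmatrix}
\xrightarrow{d}N\big(\mathbf 0,\Sigma^{(3)}\big),
\end{gather*}
where $\Sigma^{(3)}=M\,\Sigma^{(2)}M^\top$ and
\[
\Sigma^{(2)}=\begin{pmatrix}\bfg^\top\Sigma\bfg&\bfg^\top\Sigma\bfw\\
\bfg^\top\Sigma\bfw&\bfw^\top\Sigma\bfw\end{pmatrix},\qquad
M=H_0\begin{pmatrix}1&0\\ D_0D(\bfp)&D_0H(\bfp)\end{pmatrix}.
\]
\end{theorem}

\subsection{Uniform OP Distribution}

Let $Q_m=\sum_{i=1}^d\lambda_iG_i^2$, where $\lambda_1,\dots,\lambda_d$ are the
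eigenvalues of $\Sigma$, repeated according to multiplicity, and $G_1,\dots,G_d$ are
independent standard normal variables.

\begin{theorem}[SW, Theorems 4.6 and 4.7]\label{thm:uniform}
Under the assumptions of Proposition~\ref{prop:mixing} or of
Theorem~\ref{thm:clt}, if $\bfp=\bfu$, then
\[
n\begin{pmatrix}H(\hat\bfp)-\log d\\ D(\hat\bfp)\end{pmatrix}
\xrightarrow{d}\begin{pmatrix}-d/2\\ d/8\end{pmatrix}Q_m,\qquad
n\begin{pmatrix}H_0H(\hat\bfp)-1\\ C(\hat\bfp)\end{pmatrix}
\xrightarrow{d}\begin{pmatrix}-H_0\,d/2\\ D_0\,d/8\end{pmatrix}Q_m.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{proof:HC}. As in \citet{weiss22} and SW,
the starting point is the second-order expansion of $H$. The Hessian of $C$, which
SW compute for the uniform case, is not needed, because the factor
$H_0H(\hat\bfp)$ then tends to one.

\section{Conclusions}
\label{sec:concl}

The two perspectives of SW are nested, and their joint limit theorem follows from
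a union bound, a scalar recursion and a Taylor expansion. Along the way, the weight
$k^2$ in \eqref{eq:SW} drops to $1$ for the mixing coefficients and to $k$ for the
other two terms. Since Proposition~\ref{prop:mixing} concerns the OP series and not
a particular statistic, it also makes other results for strongly mixing sequences
available in the time-series perspective. This may be useful for sequential
procedures and for the estimation of $\Sigma$.

\appendix

\section{Mixing Coefficients and Approximating Functionals}
\label{app:mixing}

For $\sigma$-fields $\mathcal G$ and $\mathcal H$, let $\alpha(\mathcal G,\mathcal H)$
be the supremum of $|\bbp(E\cap F)-\bbp(E)\bbp(F)|$ over $E\in\mathcal G$ and
$F\in\mathcal H$. The \emph{strong mixing coefficients} of a stationary OP series are
\[
\alpha_k=\alpha\big(\sigma(\Pi_t:t\le0),\ \sigma(\Pi_t:t\ge k)\big).
\]
They are non-increasing in $k$.

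For a stationary process $(Z_t)_{t\in\bbz}$, write $\ca_k^l=\sigma(Z_t:k\le t\le l)$.
Its \emph{absolute regularity coefficient} $\beta_k$ is the supremum of
$\sum_{i,j}|\bbp(E_i\cap F_j)-\bbp(E_i)\bbp(F_j)|$ over finite partitions $(E_i)$ in
$\ca_{-\infty}^0$ and $(F_j)$ in $\ca_k^\infty$. We use only the evident bound
$\alpha(\ca_{-\infty}^t,\ca_{t+k}^\infty)\le\beta_k$. The process $(\Delta_t)$ is a
\emph{$1$-approximating functional} of $(Z_t)$ with constants $a_k\to0$ if
$\Delta_t=f\big((Z_{t+s})_{s\in\bbz}\big)$ for a measurable $f$ and
\[
\bbe\big|\Delta_0-\bbe(\Delta_0\mid\ca_{-k}^k)\big|\le a_k\qquad\text{for all }k\ge0.
\]

For complex variables, we write $\Cov(U,V)=\bbe(UV)-\bbe U\,\bbe V$, without
conjugation. If $U$ is $\mathcal G$-measurable with $|U|\le a$ and $V$ is
$\mathcal H$-measurable with $|V|\le b$, we have the classical inequality
\begin{equation}\label{eq:cov}
|\Cov(U,V)|\le16\,ab\,\alpha(\mathcal G,\mathcal H).
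\end{equation}
Indeed, real variables satisfy
$\Cov(U,V)=\int_{-a}^a\int_{-b}^b\Cov(\ind{U>x},\ind{V>y})\,dy\,dx$ by Fubini's
theorem, which gives the constant $4$. Complex variables are split into real and
imaginary parts.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:mixing}}
\label{proof:mixing}

Stationarity is inherited from $(Z_t)$. For $k\ge m-1$, put
$\eta_k=\phi(2\sqrt{A_k})+\sqrt{A_k}$. Since $\sqrt{A_k}\le\sum_{i<m}\sqrt{a_{k-i}}$,
condition \eqref{eq:T} gives $\sum_kk\,\eta_k<\infty$.

\smallskip
\emph{Step 1: one pattern.}
Let $\bfY=\bfD_0$ and, on an extended probability space, let $\bfY'$ be a
conditionally independent copy of $\bfY$ given $\ca_{-k}^k$. For $1\le i\le m-1$, the
component $Y_i=\Delta_i$ is within $L^1$-distance $a_{k-i}$ of
$\bbe(\Delta_i\mid\ca_{2i-k}^k)$. The latter is $\ca_{-k}^k$-measurable, so the same
holds for $Y_i'$. Hence $\bbe\|\bfY-\bfY'\|_1\le2A_k$, and
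$\bbp(\|\bfY-\bfY'\|_1>2\sqrt{A_k})\le\sqrt{A_k}$ by Markov's inequality (trivially so
if $A_k=0$). By \eqref{eq:modulus}, the patterns of $\bfY$ and $\bfY'$ therefore differ
with probability at most $\eta_k$.

Let $q_i=\bbp(\Pi_0=\pi_i\mid\ca_{-k}^k)$, and let $\Pi_0^{(k)}$ be the first $\pi_i$ for
which $q_i$ is maximal. Then
\[
\bbp\big(\Pi_0\ne\Pi_0^{(k)}\big)=1-\bbe\max_iq_i\le1-\bbe\sum_iq_i^2
=\bbp\big(\Pi_\Delta(\bfY)\ne\Pi_\Delta(\bfY')\big)\le\eta_k.
\]
By stationarity, every $\Pi_t$ thus equals an $\ca_{t-k}^{t+k}$-measurable pattern
$\Pi_t^{(k)}$ outside an event of probability at most $\eta_k$.

\smallskip
\emph{Step 2: two half-lines.}
Let $k\ge m-1$, $E\in\sigma(\Pi_t:t\le0)$ and $F\in\sigma(\Pi_t:t\ge3k)$. Write the
indicators of $E$ and $F$ as measurable functions of these patterns, and substitute
\[
\Pi_t^{(k-t)}\ \text{ for }\Pi_t\quad(t\le0),\qquad\qquad
\Pi_t^{(t-2k)}\ \text{ for }\Pi_t\quad(t\ge3k).
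\]
This produces events $E'\in\ca_{-\infty}^k$ and $F'\in\ca_{2k}^\infty$. By the union
bound, each of $E\triangle E'$ and $F\triangle F'$ has probability at most
$\sum_{l\ge k}\eta_l$. The substitution changes each of $\bbp(E\cap F)$ and
$\bbp(E)\bbp(F)$ by at most twice this amount, so
\[
\alpha_{3k}\le\beta_k+4\sum_{l\ge k}\eta_l.
\]
The right-hand side is summable in $k$, because $\sum_k\beta_k$ and $\sum_ll\,\eta_l$
are finite. As $(\alpha_k)$ is non-increasing, $\sum_k\alpha_k<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}
\label{proof:clt}

Absolute convergence follows from $|p_{ij}(k)-p_ip_j|\le\alpha_k$. Fix
$\bfc\in\bbr^d$. All $O$-constants below depend on $\bfc$ only. The variables
$V_t=\sum_ic_i(\ind{\Pi_t=\pi_i}-p_i)$ are stationary, bounded and centered, with
\[
\gamma_k:=\bbe(V_0V_k)=O(\alpha_k),\qquad
v:=\bfc^\top\Sigma\bfc=\gamma_0+2\sum_{k\ge1}\gamma_k.
\]
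Put $\theta=n^{-1/2}$, $L=\lceil n^{1/5}\rceil$ and
$f_j=\bbe\,e^{\iu\theta(V_1+\dots+V_j)}$. Then $f_n$ is the characteristic function of
$\sqrt n\,(\hat\bfp-\bfp)$ at $\bfc$. By L\'evy's continuity theorem, it suffices to
show that $f_n\to e^{-v/2}$.

Fix $j\ge L$, and define for $k\ge0$
\[
\xi_k=e^{\iu\theta V_k}-1=\iu\theta V_k+O(\theta^2),\qquad
R_k=\exp\Big(\iu\theta\sum_{k<t\le j}V_t\Big).
\]
Thus $\bbe R_0=f_j$, $R_k=1$ for $k\ge j$, and $R_k-R_l=O(\theta|k-l|)$. For
$1\le k\le j$, we have $R_{k-1}-R_k=\xi_kR_k$. Stationarity and telescoping give
\begin{equation}\label{eq:telescope}
f_{j+1}-f_1f_j=\Cov(\xi_0,R_0)=\sum_{k=1}^j\Cov(\xi_0,\xi_kR_k).
\end{equation}
By \eqref{eq:cov}, the $k$th summand is $O(\theta^2\alpha_k)$, and we use this bound
for $k>L$. For $k\le L$,
\begin{align*}
\Cov(\xi_0,\xi_kR_k)
&=-\theta^2\,\bbe(V_0V_kR_{2L})+O(\theta^3L)\\
&=-\theta^2\gamma_kf_j+O(\theta^3L+\theta^2\alpha_L).
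\end{align*}
The first line uses $\bbe V_0=0$ and $R_k=R_{2L}+O(\theta L)$. The second uses
\eqref{eq:cov} for $V_0V_k$ and $R_{2L}$, together with $\bbe R_{2L}=f_j+O(\theta L)$.
Inserting these estimates and $f_1=1-\theta^2\gamma_0/2+O(\theta^3)$ into
\eqref{eq:telescope}, we obtain
\[
f_{j+1}=\Big(1-\frac v{2n}\Big)f_j
+\frac1n\,O\Big(\theta L^2+L\alpha_L+\sum_{k>L}\alpha_k\Big).
\]
The error is $o(1/n)$ uniformly in $j\ge L$, since $\theta L^2\to0$ and, by
monotonicity, $L\alpha_L\le2\sum_{k>L/2}\alpha_k\to0$. Now iterate from $j=L$ to
$j=n-1$. The powers of $1-v/(2n)$ that occur are bounded in absolute value by
$e^{|v|/2}$, and $f_L=1+O(\theta L)\to1$. Hence
\[
f_n=\Big(1-\frac v{2n}\Big)^{n-L}f_L+o(1)\longrightarrow e^{-v/2},
\]
as required. Note that $|f_n|\le1$ also forces $v\ge0$. \qed

\subsection{Proof of Theorems~\ref{thm:nonuniform} and~\ref{thm:uniform}}
\label{proof:HC}

Let $\bfx=\hat\bfp-\bfp$. Under either set of assumptions,
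$\sqrt n\,\bfx\xrightarrow{d}N(\mathbf 0,\Sigma)$ by Proposition~\ref{prop:mixing} and
Theorem~\ref{thm:clt}. Moreover, $\sum_ix_i=0$, and $x_i=0$ almost surely if $p_i=0$.
So for a fixed probability vector $\bfq$ that is positive wherever $\bfp$ is, and for
$s\in\{1,\frac12\}$, Taylor's formula yields
\begin{equation}\label{eq:taylor}
H(\bfq+s\bfx)=H(\bfq)-s\sum_ix_i\log q_i-\frac{s^2}2\sum_i\frac{x_i^2}{q_i}
+O_\bbp(n^{-3/2}),
\end{equation}
where the sums run over all $i$ with $p_i>0$. We apply this with $(\bfq,s)=(\bfp,1)$
and with $(\bfq,s)=\big(\frac{\bfp+\bfu}2,\frac12\big)$, which gives the two entropies
occurring in $D(\hat\bfp)$.

Keeping only the linear terms, we get
\[
H(\hat\bfp)=H(\bfp)+\bfg^\top\bfx+O_\bbp(n^{-1}),\qquad
D(\hat\bfp)=D(\bfp)+\bfw^\top\bfx+O_\bbp(n^{-1}).
\]
Multiplying these two expansions gives
\[
C(\hat\bfp)=C(\bfp)+H_0D_0\big(D(\bfp)\,\bfg^\top\bfx+H(\bfp)\,\bfw^\top\bfx\big)
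+O_\bbp(n^{-1}).
\]
Since $\sqrt n\,(\bfg^\top\bfx,\bfw^\top\bfx)^\top\xrightarrow{d}N(\mathbf 0,\Sigma^{(2)})$,
Slutsky's lemma proves Theorem~\ref{thm:nonuniform}.

If $\bfp=\bfu$, then $\bfq=\bfu$ in both applications of \eqref{eq:taylor}, and the
linear terms vanish. What remains is
\[
H(\hat\bfp)=\log d-\frac d2\|\bfx\|_2^2+O_\bbp(n^{-3/2}),\qquad
D(\hat\bfp)=\Big(\frac d4-\frac d8\Big)\|\bfx\|_2^2+O_\bbp(n^{-3/2}).
\]
In particular, $H_0H(\hat\bfp)\to1$ in probability, so
$C(\hat\bfp)=D_0D(\hat\bfp)\,(1+o_\bbp(1))$. Writing $\bfx$ in an orthonormal eigenbasis
of $\Sigma$ shows that $n\|\bfx\|_2^2\xrightarrow{d}Q_m$, and Slutsky's lemma proves
Theorem~\ref{thm:uniform}. \qed

\section{Independent Copies Do Not Give a Modulus}
\label{app:phi}

To justify Remark~\ref{rem:phi}\,(b), we construct a process for $m=3$ such that
\eqref{eq:SW} holds with
$\phi(\varepsilon)=6\,\bbp(\|\bfY-\bfY'\|_1\le\varepsilon)$ for \emph{independent} copies
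$\bfY,\bfY'$ of $\bfD_0$, while $\sigma_{22}=\infty$. Long memory is created by copying
random signs from the distant past, in the spirit of \citet{hammond13}, and it is
hidden in near-ties.

Let $Z_t=(J_t,s_t,U_t,N_t)$ be i.i.d.\ with independent components, coded as a real
number if desired. Here $J_t$ is uniform on $\{0,1\}$, $s_t$ is uniform on $\{-1,1\}$,
$U_t$ is uniform on $(1,2)$, and $N_t$ is a non-negative integer with
$\bbp(N_t\ge k)=1/(2k)$ for $k\ge1$. Put $K_t=\min\{k\ge1:N_{t-k}\ge k\}$. Then
\[
r_k:=\bbp(K_t>k)=\prod_{i=1}^k\Big(1-\frac1{2i}\Big)\longrightarrow0,
\qquad r_k^2\ge\frac14\prod_{i=2}^k\Big(1-\frac1i\Big)=\frac1{4k}\quad(k\ge1).
\]
Let $B_t=J_t(1-J_{t-1})$, so that $B_{t-1}B_t=0$, and define
\[
\Delta_t=\begin{cases}
U_t&\text{if }B_t=0,\\
-U_{t-1}+s_{t-K_t}\,2^{-K_t}U_t&\text{if }B_t=1.
\end{cases}
\]
Given all other variables, $(\Delta_1,\dots,\Delta_n)$ is an invertible affine function
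of $(U_1,\dots,U_n)$. It therefore has a density, and ties have probability zero.

We have $\beta_k=0$ for $k\ge1$. Dropping the term with $2^{-K_0}$ on the event
$\{K_0>k\}$ changes $\Delta_0$ by at most $2^{-k}$ and makes it $\ca_{-k}^k$-measurable
for $k\ge1$. So we may take $a_k=O(2^{-k})$. Furthermore, at least one of the
equalities $\Delta_1=U_1$ and $\Delta_2=U_2$ always holds. For $\bfY'$ independent of
$(Z_t)$, this gives
\[
\bbp(\|\bfD_0-\bfY'\|_1\le\varepsilon)
\le\bbp(|U_1-Y_1'|\le\varepsilon)+\bbp(|U_2-Y_2'|\le\varepsilon)\le4\varepsilon,
\]
and \eqref{eq:SW} follows.

On the other hand, $\Pi_{t-2}=\pi_2=(1,3,2)$ means $\Delta_t<0<\Delta_{t-1}+\Delta_t$,
which happens exactly if $B_t=1$ and $s_{t-K_t}=1$. For $j\ge2$, the variables $B_0$
and $B_j$ are independent with mean $\frac14$, so
\[
p_{22}(j)-p_2^2=\frac1{64}\,\bbp(K_j=K_0+j).
\]
For $1\le k\le j$, the three independent events $\{N_{-k}\ge k+j\}$, $\{K_0>k-1\}$ and
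$\{K_j>j\}$ together imply $K_0=k$ and $K_j=k+j$. Hence
\[
\bbp(K_j=K_0+j)\ge\sum_{k=1}^j\frac{r_{k-1}\,r_j}{2(k+j)}\ge\frac{r_j^2}4\ge\frac1{16j}.
\]
The series for $\sigma_{22}$ thus diverges, and the matrix $\Sigma$ in the limit
theorems does not exist. By Proposition~\ref{prop:mixing} and Theorem~\ref{thm:clt},
this $\phi$ cannot be a modulus.

\end{document}
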